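# Semi-Supervised Estimation of Learnability from $\sqrt d$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating learnability means predicting the best risk that a model can attain, from a sample too small to train it. For linear models in dimension $d$ under the squared loss, $O(\sqrt d)$ labels suffice once the covariance is known. However, the corresponding results for classification need a correctly specified model and a special covariate distribution, and Kong and Valiant (2018) left other losses open. In this paper, we determine which convex Lipschitz classification losses admit the $\sqrt d$ rate when unlabeled data are available. If the loss is linear-odd, then at any fixed accuracy $O(\sqrt d)$ labels and $O(d)$ unlabeled points suffice, for arbitrary labels and any sub-exponential covariates. This also covers softmax regression and all-threshold ordinal regression. If the loss is not linear-odd, or if unlabeled data are absent, no exponent below $1$ works at every accuracy. For ridge logistic regression with sub-Gaussian covariates, we further show that accuracy $\varepsilon$ takes $\varepsilon^{-2}+\sqrt d/\varepsilon$ labels, up to a factor $\varepsilon^{-o(1)}$.

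## 1 Introduction

The task in learnability estimation is to output the risk of the best predictor in a model, without finding that predictor. For example, a hospital may hold many unlabeled patient records and want to know how well they could predict the stage of a disease before paying for annotation. Training a linear model with $d$ parameters takes on the order of $d$ labels, so a useful answer has to come from far fewer.

The problem is well understood for the squared loss. Dicker (2014) and Verzelen and Gassiat (2018) showed that $O(\sqrt d)$ labels suffice in the Gaussian linear model with known covariance. Kong and Valiant (2018) allowed arbitrary labels and non-Gaussian covariates, and noted that unlabeled data can supply the covariance. These results use the fact that the optimal squared risk is a quadratic function of one mean vector.

Other losses have no such formula. Kong and Valiant obtained the $\sqrt d$ rate for classification error when the covariates are Gaussian and the labels follow a logistic model. They listed general losses first among their open directions, and expected classification to require stringent assumptions on the data and the labels. Chen, Liu and Mukherjee (2024) treated correctly specified generalized linear models, with covariates that are Gaussian or linear images of independent coordinates, and a sample size proportional to $d$. Bias reduction for generic smooth functionals (Koltchinskii and Zhilova, 2021) needs more than $d$ samples.

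We approach the question through an idea from semi-supervised ordinal regression. Building on du Plessis et al. (2015) and Sakai et al. (2017), Tsuchiya et al. (2019) assign one reference label to every unlabeled point and use the labeled data only to correct the resulting bias. They observed that the correction is linear in the parameters for linear-odd losses, which keeps their training objective convex. We use this linearity differently: it makes the optimal risk a known function of one mean vector, although no longer a quadratic one. Our main technical result is that, after slight smoothing, the $k$-th derivative of this function has Frobenius norm of order $d^{k/4}$. For a generic smooth function the order is $d^{(k-1)/2}$.

This yields an estimator that uses $O(\sqrt d)$ labels and assumes nothing about the conditional distribution of the label. For ridge logistic regression it nearly attains the minimax rate in the dimension and the accuracy jointly. Finally, we prove that the linear-odd condition and the unlabeled data are both necessary.

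## 2 Preliminaries

This section defines the estimation problem and the losses to which our method applies.

### 2.1 Learnability of Linear Models

Let $Y$ take finitely many values. To cover vector-valued scores, we take the covariate to be a matrix $X\in\mathbb R^{q\times d}$ with rows $x_1,\dots,x_q$. A parameter $w\in\mathbb R^d$ gives the score $Xw$. The loss $\psi(z,y)$ is convex and Lipschitz in $z\in\mathbb R^q$. The quantity to be estimated is
$$V=\min_w\ \{S(w)+\Omega(w)\},\qquad S(w)=\mathbb E\,\psi(Xw,Y).$$
Here $\Omega$ is either the *ridge penalty* $\lambda|w|^2/2$ or the *ball constraint* $|w|\le R$, where $|\cdot|$ is the Euclidean norm and $\lambda,R>0$.

Fix $\kappa\ge2$. For $a\in\{\frac12,1\}$, let $\mathcal M_a$ be the set of laws of $X$ such that
$$\|x_i\cdot v\|_{L^m}\le\kappa m^a|v|\qquad\text{for all } i,\ v\in\mathbb R^d,\ m\ge2. \tag{1}$$
Thus $\mathcal M_{1/2}$ consists of sub-Gaussian laws, and the larger set $\mathcal M_1$ of sub-exponential laws. For a suitable absolute $\kappa$, the latter allows every isotropic log-concave row. Let $\mathcal P_a$ be the set of **all** joint laws of $(X,Y)$ whose marginal $\mu$ lies in $\mathcal M_a$.

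An estimator receives $n$ labeled and $u$ unlabeled independent examples. It is *$\varepsilon$-accurate* on a class if $|\hat V-V|\le\varepsilon$ with probability at least $2/3$ under every law in the class. Throughout, $\varepsilon\in(0,\frac12]$. Positive constants $c,C$ depend only on $\psi$, $q$, $\kappa$ and $\Omega$, and never on $d$ or $\varepsilon$.

### 2.2 Label-Affine Losses

Fix a reference label $y_0$ and write $\varphi=\psi(\cdot,y_0)$. We call $\psi$ *label-affine* if
$$\psi(z,y)-\varphi(z)=b_0(y)-b(y)\cdot z$$
for some functions $b_0$ and $b$. This property does not depend on $y_0$. A binary margin loss $\psi(z,y)=\ell(yz)$, $y=\pm1$, is label-affine exactly when $\ell(z)-\ell(-z)$ is linear. This is the *linear-odd* condition of Patrini et al. (2016).

**Table 1: Examples of losses.**

| Loss | Formula | Label-affine |
|---|---|---|
| Logistic | $\ell(z)=\log(1+e^{-z})$ | Yes |
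| Double hinge | $\ell(z)=\max\{-z,\,0,\,(1-z)/2\}$ | Yes |
| Hinge | $\ell(z)=\max\{0,\,1-z\}$ | No |
| Softmax | $\log\sum_j e^{z_j}-z_y$ | Yes |
| All-threshold, with linear-odd $\ell$ | $\sum_{i<y}\ell(-z_i)+\sum_{i\ge y}\ell(z_i)$ | Yes |

For softmax regression on a feature vector $x$, the parameter stacks the class weights, and row $i$ of $X$ has $x$ in block $i$. For ordinal regression, it stacks the thresholds and the weights, and row $i$ is $(e_i,-x)$.

## 3 Proposed Framework

We describe the estimator for the ridge penalty. The ball constraint is reduced to this case in Appendix D.

**Rewriting the Risk.** Taking expectations in the definition of a label-affine loss gives the following form of the decomposition of Tsuchiya et al. (2019).

**Lemma 1.** *Let $A_\nu(w)=\mathbb E_\nu\,\varphi(Xw)$ and $\theta=\mathbb E[X^\top b(Y)]$. If $\psi$ is label-affine, then*
$$S(w)=A_\mu(w)-\theta\cdot w+\mathbb E\,b_0(Y).$$

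The only nonlinear term is the risk of giving every point the label $y_0$, and it involves no observed labels.

**Unlabeled Step.** We select a law $\nu\in\mathcal M_a$ for which $A_\nu$ is uniformly close to the unlabeled empirical average of $\varphi(Xw)$. The empirical law itself will not do, since it need not satisfy (1). We also replace $\varphi$ by a smooth approximation $f$, and define
$$F(w)=\mathbb E_\nu\big[f(Xw)-f(0)-\nabla f(0)\cdot Xw\big]+\tfrac\lambda2|w|^2,\qquad \Phi(\vartheta)=\max_w\{\vartheta\cdot w-F(w)\}. \tag{2}$$
The function $\Phi$ is now known.

**Labeled Step.** For each labeled example put $Z_i=X_i^\top b(Y_i)-\mathbb E_\nu[X^\top]\nabla f(0)$. Then
$$\min_w\big\{\mathbb E_\nu f(Xw)-\theta\cdot w+\tfrac\lambda2|w|^2\big\}=f(0)-\Phi(\mathbb EZ_1). \tag{3}$$
We estimate $\Phi(\mathbb EZ_1)$ by
$$\hat\Phi=\sum_{j=0}^{\Delta}\gamma_j\binom nj^{-1}\sum_{i_1<\dots<i_j}D^j\Phi(0)(Z_{i_1},\dots,Z_{i_j}). \tag{4}$$
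The degree $\Delta$ and the weights $\gamma_j$ are specified in Appendix C. They continue the Taylor series of $\Phi$ beyond its radius of convergence, as in the interpolation method of Barvinok (2016). The output $\hat V$ is $f(0)-\hat\Phi$ plus the sample mean of $b_0(Y_i)$.

Unbiased estimation of an approximating polynomial is a classical technique (Lepski et al., 1999; Cai and Low, 2011), as is the use of Frobenius norms of derivatives to control the variance (Nemirovski, 2000). The work lies in bounding those norms for the implicitly defined function $\Phi$.

**What the Unlabeled Data Contribute.** With $n\asymp\sqrt d$, the sample mean of the $Z_i$ can have error of order $d^{1/4}$, so it cannot be plugged into $\Phi$. The unlabeled data determine all the coefficients in (4). Each labeled example then enters (4) only affinely, and the $k$-th order part of the variance scales as $(\sqrt d/n)^k$.

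## 4 Theoretical Analysis

We first bound the derivatives of $\Phi$, then derive error bounds, and finally prove lower bounds.

### 4.1 Derivative Bounds

The following norm behaves well under implicit differentiation. We write $\|U\|_4=\|UU^\top\|_F^{1/2}$ for the Schatten 4-norm.

**Definition 2.** *For a $k$-linear form $T$ on $\mathbb R^d$, let*
$$\|T\|_*=\sup\big\{\|T(U_1\,\cdot\,,\dots,U_k\,\cdot\,)\|_F:\ U_l\in\mathbb R^{d\times d},\ \|U_l\|_4\le1\big\}.$$

This is a norm, and it is invariant under permutations of the arguments.

**Lemma 3.**

*(a) For $0\le j\le k$, $\ \|T(v_1,\dots,v_j,\cdot,\dots,\cdot)\|_F\le\|T\|_*\,|v_1|\cdots|v_j|\,d^{(k-j)/4}$.*

*(b) A bilinear form with matrix $A$ satisfies $\|A\|_*\le\|A\|_{\rm op}$.*

*(c) The contraction $\sum_iT(\dots,e_i)\,T'(e_i,\dots)$ has $*$-norm at most $\|T\|_*\|T'\|_*$.*

*(d) If $X$ satisfies (1), $|g(X)|\le1$ and $m\ge2$, then $\|\mathbb E[g(X)\,x_{i_1}\otimes\dots\otimes x_{i_m}]\|_*\le(\kappa m^a)^m$.*

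Appendix A proves Lemma 3. For the next two results, assume that $\nu\in\mathcal M_a$, that $F$ is $\lambda_0$-strongly convex for some $\lambda_0\in(0,1]$, and that
$$\sup_z|\partial_{i_1}\cdots\partial_{i_m}f(z)|\le M\tau^{2-m}m^{(1-a)m}\qquad(m\ge2) \tag{5}$$
for some $M\ge1$ and $\tau\in(0,1]$. Set
$$L=\frac{8(6q\kappa)^3M}{\lambda_0^2\,\tau}.$$

**Theorem 4 (Derivatives of the optimal value).** *The function $\Phi$ is smooth, and $\|D^k\Phi(\vartheta)\|_*\le k!\,L^k$ for all $\vartheta\in\mathbb R^d$ and $k\ge2$.*

Appendix B proves Theorem 4. By Lemma 3(a), it gives $\|D^k\Phi\|_F\le k!\,L^kd^{k/4}$.

### 4.2 Estimation Error Bounds

We begin with the labeled step.

**Proposition 5.** *Let $Z_1,\dots,Z_n$ be i.i.d. with mean $\vartheta$, where $|\vartheta|\le B$ and $\operatorname{Cov}(Z_1)\preceq B^2I$ for some $B\ge1$. There are $\Delta$ and $\gamma_0,\dots,\gamma_\Delta$, depending only on $B,L,\varepsilon$, such that $\mathbb E|\hat\Phi-\Phi(\vartheta)|\le9\varepsilon$ whenever*
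$$n\ge\frac{B^4}{\lambda_0^2\varepsilon^2}+e^{C_0BL}\log(1/\varepsilon)\,\frac{\sqrt d}{\varepsilon}.$$
*Here $C_0$ is an absolute constant.*

Appendix C proves Proposition 5. Combining it with the unlabeled step gives our general bound.

**Theorem 6 (General label-affine losses).** *Let $\psi$ be label-affine, and let $\Omega$ be the ridge penalty or the ball constraint. There is an $\varepsilon$-accurate estimator on $\mathcal P_1$ whenever*
$$n\ge\exp(C\varepsilon^{-4})\sqrt d,\qquad u\ge Cd/\varepsilon^2.$$

The theorem needs no smoothness of the loss and no lower bound on the covariance.

The dependence on $\varepsilon$ improves greatly for the common smooth losses. Call $\psi$ *analytic* if $\varphi$ extends holomorphically to a tube $\{z\in\mathbb C^q:|\operatorname{Im}z|<2s\}$, $s>0$, with bounded first and second derivatives there. When $|\operatorname{Im}z|<1$, we have $\operatorname{Re}\sum_je^{z_j}\ge\cos(1)\sum_j|e^{z_j}|$. Hence the softmax, logistic and all-threshold logistic losses are analytic.

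**Theorem 7 (Analytic label-affine losses).** *Let $\psi$ be label-affine and analytic, and let $\Omega$ be the ridge penalty. There is an $\varepsilon$-accurate estimator on $\mathcal P_{1/2}$ whenever*
$$n\ge\frac C{\varepsilon^2}+e^{C\sqrt{\log(1/\varepsilon)}}\,\frac{\sqrt d}{\varepsilon},\qquad u\ge Cd/\varepsilon^2.$$

Appendix D proves Theorems 6 and 7.

### 4.3 Lower Bounds

We now restrict attention to binary margin losses. Call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is convex, Lipschitz, and differentiable at $0$ with $\ell'(0)<0$. The last requirement is the usual calibration condition (Bartlett et al., 2006). Let $\mathcal N\subset\mathcal P_{1/2}$ be the set of joint laws with $X\sim N(0,I_d)$.

**Theorem 8 (Lower bounds).** *Let $\ell$ be admissible, and let $\Omega$ be the ridge penalty or the ball constraint.*

*(i) For $\varepsilon\le c$ and any $u$, an $\varepsilon$-accurate estimator on $\mathcal N$ needs $n\ge c(\varepsilon^{-2}+\sqrt d)$. If $\ell$ has a Lipschitz derivative, it needs $n\ge c(\varepsilon^{-2}+\sqrt d/\varepsilon)$.*

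*(ii) Suppose that $\ell$ is not linear-odd. For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for all large $d$ and any $u$, an $\varepsilon$-accurate estimator on $\mathcal N$ needs $n\ge d^{1-\delta}$.*

*(iii) For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for all large $d$, an $\varepsilon$-accurate estimator on $\mathcal P_{1/2}$ needs $n+u\ge d^{1-\delta}$.*

Appendix E proves Theorem 8. For the logistic loss, part (i) matches the label bound of Theorem 7 up to the factor $e^{C\sqrt{\log(1/\varepsilon)}}$. Together with Theorem 6, the three parts give the following characterization.

**Corollary 9 (Dichotomy).** *For an admissible $\ell$ and unlimited unlabeled data, the following are equivalent on $\mathcal P_1$.*

1. *The loss $\ell$ is linear-odd.*
2. *At every fixed accuracy, $O(\sqrt d)$ labels suffice.*
3. *For some $\delta>0$ and every fixed accuracy, $O(d^{1-\delta})$ labels suffice.*

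*When these hold, $O(d)$ unlabeled points suffice for item 2. Neither the exponent $\frac12$ nor the exponent $1$ can be lowered uniformly in the accuracy.*

For example, the hinge and double hinge losses agree up to a factor of two on all margins above $-1$, yet they fall on opposite sides of the dichotomy.

## 5 Conclusions

We showed that moving the nonlinear part of the risk onto unlabeled data lets the optimal risk be estimated from $O(\sqrt d)$ labels, with no model for the labels. Among admissible margin losses, this is possible exactly for the linear-odd ones. For ridge logistic regression we also obtained a nearly sharp rate.

Our results concern the surrogate risk rather than the zero-one error, and we have not bounded the running time. The factor $\exp(C\varepsilon^{-4})$ in Theorem 6 is very large, and we do not know whether it can be made polynomial.

## References

- Bartlett, P., Jordan, M., and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *JASA*.
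- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- du Plessis, M., Niu, G., and Sugiyama, M. (2015). Convex formulation for learning from positive and unlabeled data. *ICML*.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
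- Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'IHP, Probabilités et Statistiques*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Nemirovski, A. (2000). *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes.
- Patrini, G., Nielsen, F., Nock, R., and Carioni, M. (2016). Loss factorization, weakly supervised learning and label noise robustness. *ICML*.
- Sakai, T., du Plessis, M., Niu, G., and Sugiyama, M. (2017). Semi-supervised classification based on classification from positive and unlabeled data. *ICML*.
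- Tsuchiya, T., Charoenphakdee, N., Sato, I., and Sugiyama, M. (2019). Semi-supervised ordinal regression based on empirical risk minimization. arXiv:1901.11351.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.

## Appendix A: Proof of Lemma 3

We use the Schatten–Hölder inequality $\|UU'\|_F\le\|U\|_4\|U'\|_4$.

**(a)** Take $U_l=v_le_1^\top$ for $l\le j$ and $U_l=I$ for $l>j$. Their Schatten 4-norms are $|v_l|$ and $d^{1/4}$.

**(b)** We have $\|U_1^\top AU_2\|_F\le\|U_1\|_4\|A\|_{\rm op}\|U_2\|_4$.

**(c)** Apply matrices of Schatten 4-norm at most one to all uncontracted arguments. Flatten the two resulting tensors into matrices $\tilde T$ and $\tilde T'$ whose columns are indexed by the contracted argument. Choosing $U$ proportional to $(\tilde T^\top\tilde T)^{1/2}$ shows that
$$\|\tilde T\|_4=\sup_{\|U\|_4\le1}\|\tilde TU\|_F\le\|T\|_*.$$
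The same holds for $\tilde T'$. The transformed contraction has Frobenius norm $\|\tilde T\tilde T'^\top\|_F\le\|T\|_*\|T'\|_*$.

**(d)** Let $X'$ be an independent copy of $X$, and let $Q$ be a matrix with rows $Q_{j\cdot}$. Apply (1) conditionally on $X'$, then the triangle inequality in $L^{m/2}$, and then (1) again:
$$\|x_i^\top Qx_i'\|_{L^m}\le\kappa m^a\Big\|\sum_j(Q_{j\cdot}\,x_i')^2\Big\|_{L^{m/2}}^{1/2}\le(\kappa m^a)^2\|Q\|_F.$$
Let $T$ be the tensor in the statement, and let $\|U_l\|_4\le1$. Since $\|U_lU_l^\top\|_F\le1$, Hölder's inequality gives
$$\|T(U_1\cdot,\dots,U_m\cdot)\|_F^2=\mathbb E\Big[g(X)g(X')\prod_{l=1}^mx_{i_l}^\top U_lU_l^\top x'_{i_l}\Big]\le(\kappa m^a)^{2m}.\qquad\square$$

## Appendix B: Proof of Theorem 4

Put $\alpha=6q\kappa/\tau$ and $M'=(6q\kappa)^2M$, so that $L=8M'\alpha/\lambda_0^2$. Conditions (1) and (5) justify differentiation under the expectation. For $m\ge3$,
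$$D^mF(w)=\sum_{i_1,\dots,i_m=1}^q\mathbb E_\nu\big[\partial_{i_1}\cdots\partial_{i_m}f(Xw)\ x_{i_1}\otimes\dots\otimes x_{i_m}\big].$$
By Lemma 3(d), condition (5), and $m^m\le e^mm!\le6^m(m-1)!$,
$$\|D^mF(w)\|_*\le M\tau^{2-m}(q\kappa)^mm^m\le M'\alpha^{m-2}(m-1)!. \tag{6}$$

Since $F$ is smooth and strongly convex, $w=\nabla\Phi$ is the smooth inverse of $\nabla F$. Fix $\vartheta$. Identify $D^kw$ with the $(k+1)$-linear form $D^{k+1}\Phi$, and let $\omega_k=\|D^kw(\vartheta)\|_*/k!$. By Lemma 3(b), $\omega_1=\|(\nabla^2F)^{-1}\|_*\le1/\lambda_0$.

For $k\ge2$, differentiate the identity $\nabla F(w(\vartheta))=\vartheta$ in directions $v_1,\dots,v_k$. Faà di Bruno's formula gives
$$D^kw(v_1,\dots,v_k)=-(\nabla^2F)^{-1}\sum_{m=2}^k\ \sum_{\{I_1,\dots,I_m\}}D^m(\nabla F)\big(D^{|I_1|}w(v_{I_1}),\dots,D^{|I_m|}w(v_{I_m})\big),$$
where the inner sum is over partitions of $\{1,\dots,k\}$ into $m$ nonempty blocks. Each summand is built from $D^{m+1}F$ by $m+1$ contractions of the kind in Lemma 3(c).

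There are $k!/(k_1!\cdots k_m!)$ ordered partitions with block sizes $k_1,\dots,k_m$, and each partition has $m!$ orderings. Hence (6) implies
$$\omega_k\le\frac{M'}{\lambda_0}\sum_{m=2}^k\alpha^{m-1}\sum_{\substack{k_1+\dots+k_m=k\\k_l\ge1}}\omega_{k_1}\cdots\omega_{k_m}.$$

We solve this recursion by the method of majorants. Let $W_N=\sum_{k=1}^N\omega_kL^{-k}$. We claim that $W_N\le2/(\lambda_0L)$, which is true for $N=1$. If it holds for $N-1$, then $\alpha W_{N-1}\le\lambda_0/(4M')\le\frac14$, and
$$W_N\le\frac1{\lambda_0L}+\frac{M'}{\lambda_0}\cdot\frac{\alpha W_{N-1}^2}{1-\alpha W_{N-1}}\le\frac1{\lambda_0L}+\frac{W_{N-1}}3\le\frac2{\lambda_0L}.$$
In particular $\omega_k\le L^k$. Therefore $\|D^k\Phi(\vartheta)\|_*=(k-1)!\,\omega_{k-1}\le k!\,L^k$ for $k\ge2$. $\square$

## Appendix C: Proof of Proposition 5

We first record a standard form of analytic continuation by a change of variable.

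**Lemma 10.** *Let $h,\varepsilon'\in(0,1)$, and set*
$$K_h=\{t\in\mathbb C:|t|\le2,\ |\operatorname{Im}t|\le2h\},\qquad p=\frac1{1+e^{1/h}},\qquad\Delta=\Big\lceil\frac1p\log\frac1{p\varepsilon'}\Big\rceil.$$
*There are reals $\gamma_0,\dots,\gamma_\Delta$ such that every Hilbert-space-valued $g$ holomorphic near $K_h$ satisfies*
$$\Big\|g(1)-\sum_{j=0}^\Delta\gamma_jg^{(j)}(0)\Big\|\le\varepsilon'\sup_{K_h}\|g\|.$$

*Proof.* Let $\sigma(s)=-h\log(1-s)$, $s_0=1-e^{-1/h}$ and $s_1=1-e^{-2/h}$. Then $\sigma(0)=0$ and $\sigma(s_0)=1$. On $|s|\le s_1$, we have $|\sigma(s)|\le\sigma(s_1)=2$ and $|\operatorname{Im}\sigma(s)|\le\pi h/2$, so $\sigma(s)\in K_h$.

The degree-$\Delta$ Taylor polynomial of $g\circ\sigma$, evaluated at $s_0$, is a fixed linear combination of $g(0),\dots,g^{(\Delta)}(0)$. This defines the $\gamma_j$. Since $s_0/s_1=1-p$, Cauchy's estimates bound the remainder by $\sup_{K_h}\|g\|$ times $\sum_{j>\Delta}(1-p)^j\le e^{-p\Delta}/p\le\varepsilon'$. $\square$

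Apply Lemma 10 with $h=1/(4BL)$ and $\varepsilon'=\varepsilon/(8B^2L)$, and define
$$P(\vartheta)=\sum_{j=0}^\Delta\gamma_jD^j\Phi(0)(\vartheta,\dots,\vartheta),\qquad g_k(t)=t^kD^k\Phi(t\vartheta).$$
Derivatives in $t$ and $\vartheta$ commute, so
$$D^kP(\vartheta)=\sum_{j=0}^\Delta\gamma_jg_k^{(j)}(0). \tag{7}$$

**Orders $k\ge2$.** By Theorem 4 and Lemma 3(a), for all real $t$ and $j\ge0$,
$$\|\partial_t^j[D^k\Phi(t\vartheta)]\|_F\le(k+j)!\,L^{k+j}B^jd^{k/4}.$$
Thus $g_k$ extends holomorphically to the strip $|\operatorname{Im}t|<1/(BL)$. On $K_h$ we have $|\operatorname{Im}t|\le1/(2BL)$. Expanding around $\operatorname{Re}t$ gives
$$\sup_{K_h}\|g_k\|_F\le2^kk!\,L^kd^{k/4}\sum_{j\ge0}\binom{k+j}j2^{-j}=2\,k!\,(4L)^kd^{k/4}.$$
By (7) and Lemma 10,
$$\|D^kP(\vartheta)\|_F\le4\,k!\,(4L)^kd^{k/4}. \tag{8}$$

**Orders $0$ and $1$.** Since $F(0)=0$ and $\nabla F(0)=0$, we have $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Also $\nabla\Phi$ is $1/\lambda_0$-Lipschitz, and $L\ge8/\lambda_0$. We repeat the expansion above, now using Lemma 3(a) with every argument filled by a vector, so that no power of $d$ appears:
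$$\sup_{K_h}|g_0|\le\frac{2B^2}{\lambda_0}+\frac B{\lambda_0L}+\sum_{j\ge2}2^{-j}\le B^2L,$$
$$\sup_{K_h}|g_1|\le2\Big(\frac{2B}{\lambda_0}+L\sum_{j\ge1}(j+1)2^{-j}\Big)\le8BL.$$
By (7) and Lemma 10,
$$|P(\vartheta)-\Phi(\vartheta)|\le\varepsilon,\qquad|\nabla P(\vartheta)|\le|\nabla\Phi(\vartheta)|+\varepsilon\le2B/\lambda_0. \tag{9}$$

**Variance.** Put $r=16B^2L^2\Delta\sqrt d/n$. The formula for $\Delta$ gives $16B^2L^2\Delta\le e^{C_0BL}\log(1/\varepsilon)$ for an absolute $C_0$. Hence $r\le\varepsilon\le\frac12$, and in particular $n\ge\Delta$.

Substituting $Z_i=\vartheta+\xi_i$ into (4) gives the decomposition of Hoeffding (1948):
$$\hat\Phi=P(\vartheta)+\sum_{k=1}^\Delta\frac1{k!}\binom nk^{-1}\sum_{i_1<\dots<i_k}D^kP(\vartheta)(\xi_{i_1},\dots,\xi_{i_k}).$$
The summands are centered and pairwise uncorrelated. Every $k$-linear form $T$ satisfies $\mathbb E\,T(\xi_1,\dots,\xi_k)^2\le B^{2k}\|T\|_F^2$. Using $\binom nk\ge(n/\Delta)^k$, (8) and (9), we obtain
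$$\operatorname{Var}\hat\Phi\le\frac{4B^4}{\lambda_0^2n}+16\sum_{k\ge2}r^k\le4\varepsilon^2+32\varepsilon^2.$$
The bias is at most $\varepsilon$ by (9), and the claim follows. $\square$

## Appendix D: Proofs of Theorems 6 and 7

It suffices to prove $\mathbb E|\hat V-V|\le C\varepsilon$, since we can then rescale $\varepsilon$ and apply Markov's inequality. The sample mean of $b_0(Y_i)$ has expected error at most $C/\sqrt n\le C\varepsilon$. By Lemma 1, it remains to estimate $v(\mu)$, where
$$v(\nu)=\min_w\{A_\nu(w)-\theta\cdot w+\Omega(w)\}.$$

**Selecting the marginal.** By (1), $|\theta|\le C$ and $\operatorname{Cov}(X^\top b(Y))\preceq CI$. There is also a constant $\Gamma$ such that $w\mapsto A_\nu(w)-\theta\cdot w$ is $\Gamma$-Lipschitz for every $\nu\in\mathcal M_a$. All minimizers therefore lie in the ball of radius $R'$, where $R'=\Gamma/\lambda$ for the ridge penalty and $R'=R$ for the constraint. Write $\|\cdot\|_\infty$ for the supremum norm on this ball. Then $|v(\nu)-v(\mu)|\le\|A_\nu-A_\mu\|_\infty$.

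Let $\hat A(w)=u^{-1}\sum_j\varphi(X_j'w)$ be the unlabeled average. For independent Rademacher signs $\sigma_j$ and $\sigma_{ji}$, the contraction inequality of Maurer (2016) states that
$$\mathbb E\sup_w\sum_j\sigma_j\varphi(X_j'w)\le\sqrt2\operatorname{Lip}(\varphi)\ \mathbb E\sup_w\sum_{j,i}\sigma_{ji}(X_j'w)_i.$$
Since $\mathbb E|x_i|^2\le Cd$, the right side over our ball is at most $C\sqrt{ud}$. Symmetrizing the upper and lower deviations separately gives $\mathbb E\|\hat A-A_\mu\|_\infty\le C\sqrt{d/u}$.

Fix a sequence in $\mathcal M_a$ whose functions $A_\nu$ are dense in $\{A_\nu:\nu\in\mathcal M_a\}$. It exists because the continuous functions on the ball form a separable space. Let $\nu$ be the first term that minimizes $\|A_\nu-\hat A\|_\infty$ up to $\varepsilon$. Then
$$\mathbb E|v(\nu)-v(\mu)|\le2\,\mathbb E\|\hat A-A_\mu\|_\infty+\varepsilon\le C\varepsilon.$$

From now on we condition on the unlabeled data and estimate $v(\nu)$. Both constructions of $f$ below satisfy $\sup|f-\varphi|\le C\varepsilon$ and $|\nabla f(0)|\le C$. Thus replacing $\varphi$ by $f$ changes the optimal value by at most $C\varepsilon$, and Proposition 5 applies to (3) with a constant $B$.

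**Proof of Theorem 6.** Let $W$ have $q$ independent coordinates with density $\chi(t)\propto(\sin t/t)^4$, and put $f(z)=\mathbb E\varphi(z+4\varepsilon W)$. This function is convex and Lipschitz, and $|f-\varphi|\le C\varepsilon$.

The density $\chi$ is entire of exponential type $4$, so Bernstein's inequality in $L^1$ gives $\|\chi^{(j)}\|_{L^1}\le4^j$. Placing one derivative on $\varphi$ and the others on the density yields
$$|\partial_{i_1}\cdots\partial_{i_m}f|\le\operatorname{Lip}(\varphi)\,\varepsilon^{1-m}.$$
Hence (5) holds with $a=1$, $\tau=\varepsilon$ and $M=C/\varepsilon$. We may take $\lambda_0=\min\{\lambda,1\}$, so $L\le C\varepsilon^{-2}\lambda_0^{-2}$. Proposition 5 now proves the ridge case.

For the ball constraint, let $v_\lambda=\inf_w\{A_\nu(w)-\theta\cdot w+\lambda|w|^2/2\}$ for $\lambda\ge0$. By Lagrange duality, $v_\lambda-\lambda R^2/2\le v(\nu)$ for all $\lambda\ge0$, with equality at some $\lambda^*$. If $\lambda^*>0$, the minimizer has norm $R$, and stationarity gives $\lambda^*\le\Gamma/R$.

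Consider the grid $\lambda_j=2j\varepsilon/R^2$ for $1\le j\le J=\lceil\Gamma R/(2\varepsilon)\rceil+1$. It meets the interval $[\lambda^*,\lambda^*+2\varepsilon/R^2]$. Since $v_\lambda$ is nondecreasing,
$$v(\nu)-\varepsilon\le\max_{j\le J}\{v_{\lambda_j}-\lambda_jR^2/2\}\le v(\nu).$$
Apply Proposition 5 at each grid point with accuracy $\varepsilon/J$, and take the corresponding maximum. The smoothing error is $C\varepsilon$ uniformly in $j$, and the expected estimation errors sum to at most $9\varepsilon$. On the grid, $\lambda_0\ge c\varepsilon$ and so $L\le C\varepsilon^{-4}$. Therefore $n\ge\exp(C\varepsilon^{-4})\sqrt d$ suffices. $\square$

**Proof of Theorem 7.** Let $s$ be as in the definition of an analytic loss. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^q$, and put $W=G'+\mathrm iG$. For $\tau\in(0,1]$ and real $z$, define
$$g(z)=\mathbb E\big[\varphi(z+\mathrm i\tau G)\,\big|\,|\tau G|\le s\big],\qquad f(z)=\mathbb E\,g(z+\tau G').$$
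The function $g$ is real by the symmetry $G\mapsto-G$. Its first and second derivatives are bounded by $C$.

To bound an $m$-th derivative of $f$, place two derivatives on $g$ and $m-2$ on the Gaussian density. A product of Hermite polynomials of total degree $j$ has Gaussian $L^2$ norm at most $\sqrt{j!}$, so
$$|\partial_{i_1}\cdots\partial_{i_m}f|\le C\tau^{2-m}\sqrt{(m-2)!}.$$
Thus (5) holds with $a=\frac12$ and $M=C$.

We next bound the approximation error. Let $H$ be $\varphi$ or one of its second partial derivatives. The law of $W$ and the event $\{|\tau W|\le s\}$ are invariant under $W\mapsto e^{\mathrm it}W$. The mean value property of holomorphic functions therefore gives
$$\mathbb E\big[(H(z+\tau W)-H(z))\,\mathbf 1\{|\tau W|\le s\}\big]=0.$$
On the larger event $\{|\tau G|\le s\}$, we have $|H(z+\tau W)-H(z)|\le C(1+|W|)$. Hence
$$\Big|\mathbb E\big[H(z+\tau W)\,\big|\,|\tau G|\le s\big]-H(z)\Big|\le C\,\mathbb E\big[(1+|W|)\mathbf 1\{|W|>s/\tau\}\big]\le Ce^{-c/\tau^2}.$$
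So $f-\varphi$ and $\nabla^2f-\nabla^2\varphi$ are uniformly bounded by $Ce^{-c/\tau^2}$.

Choose $1/\tau=C'\sqrt{\log(1/\varepsilon)}$ with a large constant $C'$. Then $|f-\varphi|\le\varepsilon$. Since $\varphi$ is convex and $\mathbb E_\nu X^\top X\preceq CI$, we also have $\nabla^2F\succeq(\lambda/2)I$. Thus $\lambda_0$ is a constant and $L\le C\sqrt{\log(1/\varepsilon)}$. Proposition 5 gives the stated bound, with the factor $\log(1/\varepsilon)$ absorbed into the exponential. $\square$

## Appendix E: Proof of Theorem 8

We use hidden-direction distributions with matched moments, as in Diakonikolas et al. (2017). Recall that $\varepsilon$-accuracy is impossible if two priors have values of $V$ more than $2\varepsilon$ apart while their sample laws have total variation distance below $\frac13$.

**The hard family.** Let $G\sim N(0,1)$. Take $\eta:\mathbb R\to[-1,1]$ with $\mathbb E\eta(G)=0$, and a unit vector $v$. Let $Z$ have density $1+\eta(v\cdot z)$ with respect to $N(0,I_d)$. Let $Y$ be an independent uniform sign, and set $X=YZ$.

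The density of $X$ is at most twice the Gaussian density, so this law belongs to $\mathcal P_{1/2}$. If $\eta$ is odd, it belongs to $\mathcal N$, and unlabeled data carry no information. In every case, one labeled or unlabeled example can be simulated from one copy of $Z$.

We have $S(w)=\mathbb E\ell(w\cdot Z)$. By Jensen's inequality, removing the component of $w$ orthogonal to $v$ does not increase the objective. The optimal value is therefore
$$V(\eta)=\min_{r\in\mathbb R}\big\{\mathbb E[\ell(rG)(1+\eta(G))]+\Omega(rv)\big\},$$
which does not depend on $v$. Jensen's inequality also gives $V(0)=\ell(0)$.

Let $\eta_0=\frac12\operatorname{sign}$. Its objective has derivative $\ell'(0)\mathbb E|G|/2<0$ at $r=0$. Hence $V(\eta_0)<\ell(0)$, and a minimizer $r_0$ is nonzero. Evaluating the objective at $r_0$ shows that every centered $\zeta$ with $|\zeta|\le\frac12$ satisfies
$$V(\eta_0+\zeta)\le V(\eta_0)+\mathbb E[\ell(r_0G)\zeta(G)]. \tag{10}$$

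Let $Q_\eta^N$ be the law of $N$ copies of $Z$ when $v$ is first drawn uniformly from the sphere. The inner product $\rho$ of a uniform unit vector with any independent unit vector is symmetric and satisfies $\mathbb Ee^{t\rho}\le e^{t^2/(2d)}$.

**Part (i).** This is the usual second-moment argument. For $s\in(0,1]$, the Gaussian arcsine identity gives
$$1+\chi^2(Q^n_{s\eta_0}\,\|\,Q^n_0)=\mathbb E\Big(1+\frac{s^2\arcsin\rho}{2\pi}\Big)^n\le\mathbb E\cosh\frac{ns^2\rho}4\le\exp\frac{n^2s^4}{32d}.$$
The total variation distance is thus below $\frac13$ when $n\le\sqrt d/s^2$. Taking $s=1$ proves $n\ge\sqrt d$ for small $\varepsilon$.

If $\ell'$ is Lipschitz, the objective for $s\eta_0$ at a small $r>0$ is at most $\ell(0)-csr+Cr^2$. Hence $V(s\eta_0)\le V(0)-cs^2$. Taking $s=C\sqrt\varepsilon$ proves $n\ge c\sqrt d/\varepsilon$.

For the remaining term, fix $v$ and compare $\eta_0$ with $(1+s)\eta_0$. Since $V(\eta_0)<V(0)$, we have $\mathbb E[\ell(r_0G)\eta_0(G)]<0$. By (10), the two values differ by at least $cs$. The $\chi^2$ divergence per example is at most $s^2/2$. Taking $s=C\varepsilon$ proves $n\ge c/\varepsilon^2$.

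The other two parts rest on the following lemma.

**Lemma 11.** *Suppose that $|\zeta|\le\frac12$ and $\mathbb E[\zeta(G)G^j]=0$ for $0\le j<k$. Then, for a constant $C_k$ depending only on $k$,*
$$\operatorname{TV}(Q^N_{\eta_0},Q^N_{\eta_0+\zeta})\le C_kN(N/d)^{k/4}.$$

*Proof.* Change the $N$ observations from $\eta_0$ to $\eta_0+\zeta$ one at a time. At any one step, let $\mathcal D$ denote the other $N-1$ observations. The law of $(v,\mathcal D)$ is the same before and after the step. Given $\mathcal D$, the density of the changed observation with respect to $N(0,I_d)$ moves by $\mathbb E[\zeta(v\cdot z)\mid\mathcal D]$.

Let $v'$ be a conditionally independent copy of $v$ given $\mathcal D$. Let $\zeta_j$ be the normalized Hermite coefficients of $\zeta$, which vanish for $j<k$. By the Cauchy–Schwarz inequality and Mehler's formula, the squared total variation distance for this step is at most
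$$\mathbb E\sum_{j\ge k}\zeta_j^2(v\cdot v')^j\le\mathbb E|v\cdot v'|^k.$$

The law of $(v,\mathcal D)$ has density at most $2^N$ with respect to the law under which $v$ is uniform and $\mathcal D$ is independent standard Gaussian. The vector $v'$ is generated from $\mathcal D$ alone, so it is independent of $v$ under the latter law. Therefore
$$\mathbb P(|v\cdot v'|\ge t)\le2^{N+1}e^{-dt^2/2}. \tag{11}$$
Integrating this tail bound beyond $t^2=2(N+1)/d$ gives $\mathbb E|v\cdot v'|^k\le C_k(N/d)^{k/2}$. Taking square roots and summing over the $N$ steps proves the lemma. $\square$

**Parts (ii) and (iii).** Let $k=\lceil4/\delta\rceil$. For part (iii), put $H(t)=\ell(r_0t)$. For part (ii), let $H$ be the odd part of this function.

In both cases $H$ is Lipschitz and not affine. In part (ii), this follows from the hypothesis. In part (iii), it follows from $\ell\ge0$ and $\ell'(0)<0$. Since a Lipschitz polynomial is affine, $H$ is not a polynomial.

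The polynomials of degree below $k$ form a closed subspace of $L^1(N(0,1))$ that does not contain $H$. By the Hahn–Banach theorem, there is $\zeta$ with $|\zeta|\le\frac12$ that annihilates this subspace and satisfies $\mathbb E[\zeta(G)H(G)]<0$. In part (ii), we replace $\zeta$ by its odd part. This preserves all three properties and keeps both hypotheses in $\mathcal N$.

In either case $\mathbb E[\ell(r_0G)\zeta(G)]<0$. By (10), $V(\eta_0)-V(\eta_0+\zeta)$ is a positive number independent of $d$. Choose $\varepsilon$ smaller than half of it. For $N\le d^{1-\delta}$, Lemma 11 bounds the total variation distance by $C_kd^{-\delta}$, which is below $\frac13$ for large $d$. Taking $N=n$ proves (ii), and taking $N=n+u$ proves (iii). $\square$

*Remark.* The same family shows that finding a near-optimal predictor takes $n\ge cd$ labels, even when the marginal is known. Under $\eta_0$, the mean of $Z$ is a multiple of $v$. Convexity then gives $S(w)+\Omega(w)\ge\ell(0)-C|v\cdot w|/|w|$ for $w\ne0$. The bound (11) applies to the direction of any learner's output, so its expected objective is at least $\ell(0)-C\sqrt{n/d}$, whereas $V(\eta_0)<\ell(0)$.
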